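# Diversity Fairness under Rising Activation Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Diversity fairness asks that every group in a network receive at least the influence it could generate alone with its proportional quota of seeds. Its regret analysis in fair online influence maximization relies on the claim that a fair seed set stays fair when all activation probabilities are lifted by the same amount. We show that this claim is false and determine by how much, for independent cascades on directed graphs. Consider a group of $n$ nodes with quota $k$. In the worst case, the fraction of its entitlement that $B\ge k$ fixed seeds can secure at every lift is

$$\frac{1}{1+k\,(\nu^{1/(B+1)}-1)},$$

where $\nu$ equals $n$ up to a factor polynomial in $B\log n$. For $k=n^{o(1)}$, any constant fraction below one therefore costs $\Theta(k\log n)$ seeds. We find the leading constant both with and without randomization. We also count how often a single seed set can switch between fair and unfair. With two equal groups, fixed $k$, and $10n\le m\le n^2$ edges, the maximum is $\Theta(mn^k)$. For $k=\lfloor n/2\rfloor$ it is $2^n$ up to polynomial factors. As a consequence, the average regret for exact diversity fairness can stay linear for exponentially many rounds, even when a single scalar is unknown.

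## 1 Introduction

Influence maximization (IM) selects seed nodes from which information spreads widely (Kempe et al., 2003). When the population consists of demographic groups, *diversity fairness* (Tsang et al., 2019) requires that no group would do better by taking its share of the seeds and using them internally.

Wang et al. (2025) recently studied this requirement with unknown activation probabilities. Their framework, FOIM, passes optimistic estimates to an offline oracle, so its analysis needs a reward that cannot decrease when the probabilities increase. For diversity fairness, this property rests on their Lemma 3: a seed set that satisfies the constraint at weights $\mu$ still satisfies it after a constant $\Lambda$ is added to every weight. They call this operation *lifting*.

The difficulty is that lifting also raises what a group can achieve alone. A small example in Section 4 shows that the lemma fails. This leaves two questions. First, can the statement be rescued by choosing the seeds carefully, adding seeds, or accepting approximate fairness? Second, how irregular can the set of fair lifts be? Both questions also matter offline, since a planner may know the network without knowing how contagious a message will be.

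Our results are as follows, where $n$ is the size of a group and $k$ is its quota.

- We determine the trade-off between the number of seeds and the fairness that persists under all lifts (Theorem 1). With no extra seeds and fixed $k$, the best guarantee is $n^{-1/(k+1)+o(1)}$. For $k=n^{o(1)}$, a fixed fraction $\rho<1$ takes $(1+o(1))\ln n/\ln(1+\frac{1-\rho}{\rho k})$ seeds. The hard networks have the same probability on every edge.
- For $k=n^{o(1)}$ and fixed $x>0$, the best guarantee of a lottery over sets of $xk\ln n$ seeds tends to $x(1-e^{-1/x})$ (Theorem 2).
- For two equal groups and $k\le n/2$, we determine the maximum number of fairness reversals within a factor $O(k^2)$ (Theorem 3). The construction uses finely tuned weights and some edges of weight one. With all weights equal, we still obtain $2^{\Omega(\sqrt n)}$ reversals (Theorem 4).
- When only the lift is unknown and is drawn uniformly from a fixed interval, the expected regret can be $\Omega(\min\{T,\binom nk\sqrt{T/n}\})$, even with full feedback (Theorem 5).

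## 2 Related Work

**Fair influence maximization.** Tsang et al. (2019) introduced diversity fairness for known weights, and Becker et al. (2021) studied fairness through randomized seeding. The closest work is Wang et al. (2025). Our results refute their Lemma 3 and the monotonicity part of their Lemma 2, on which their diversity regret bound is based. We do not address their other fairness notions. For ordinary online IM, Wang & Chen (2017) obtain regret $\tilde O(|V||E|\sqrt T)$. Theorem 5 excludes such a bound for the diversity reward, even on average over one parameter.

**Robust influence maximization** seeks one seed set for many weight vectors. Chen et al. (2016) show that the best ratio to the optimum can be $O(k/n)$ when each weight varies in its own interval. He & Kempe (2016) and Kalimeris et al. (2019) approximate the best robust solution over, respectively, a finite family and a low-dimensional family. We ask how good that solution is when all weights rise together. To our knowledge, this ratio has not been determined before.

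Several of our tools are known. Algorithm 1 uses a relative-gain test familiar from streaming submodular maximization (Kuhnle, 2021; Dütting et al., 2024). Our lottery uses randomized geometric levels, as in online search (El-Yaniv et al., 2001). The hard networks combine partition systems (Feige, 1998) with reliability amplification (Moore & Shannon, 1956; Valiant, 1984). The additional obstacle in IM is that a seed can be placed behind any amplifier, so we must control the influence of every node.

**Parametric complexity.** Two reliability polynomials can cross arbitrarily often (Kelmans, 2000), and parametric combinatorial programs can have exponentially many breakpoints (Carstensen, 1983). We use the familiar device of making many solutions tangent to one parabola. In our setting, all edges must move at the same speed, and one fixed seed set must regain optimality between consecutive competitors.

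## 3 Background

**Influence maximization.** In a directed graph with weights $\mu_e\in[0,1]$, each edge is independently live with probability $\mu_e$. We call $1-\mu_e$ its *failure probability*. A node is active if a live path reaches it from the seed set $S$. The expected number of active nodes, $I(S)$, is nondecreasing and multilinear in $\mu$. It is also nondecreasing and submodular in $S$ (Kempe et al., 2003).

**Diversity fairness.** Given groups $C_i\subseteq V$ and a budget $K$, group $i$ has quota $k_i=\lceil K|C_i|/|V|\rceil$. Its *entitlement* is the largest influence of $k_i$ seeds in the induced graph $G[C_i]$. A seed set is *fair* if, for every $i$, the expected number of active nodes in $C_i$ is at least this entitlement. The diversity reward is the total influence for a fair set and zero otherwise.

**Lifting.** The lift $\Lambda\ge0$ adds $\Lambda$ to every weight below one. It ranges over the closed interval on which all weights remain at most one. We indicate the lift by a subscript. If all initial weights are zero, the lift is a common activation probability $p\in[0,1]$, and we say that the graph has *equal weights*.

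## 4 Diversity Fairness under Lifting

### 4.1 Measures of Non-monotonicity

Let $H$ be the graph of one group, with $n$ nodes and quota $k$. Write $\tau_\Lambda=\max_{|R|\le k}I_\Lambda(R)$ for its entitlement.

A network is *balanced* if it has two disjoint groups of $n$ nodes each and $K=2k$. Any $H$ becomes a balanced network when we add $n$ isolated nodes as a second group. In that network, **a set of at most $K$ seeds is fair exactly when it consists of $k$ of the added nodes and an optimal seed set of $H$.** We use this embedding throughout.

**A counterexample.** Let $k=1$. Let $H$ have equal weights and consist of a node $u$ pointing to two leaves and a disjoint three-edge path starting at $v$. Then

$$I_p(\{u\})=1+2p,\qquad I_p(\{v\})=1+p+p^2+p^3.$$

The node $u$ is optimal at $p=1/2$ and is beaten by $v$ at $p=3/4$. This lift lowers the diversity reward of $u$ together with an isolated node from $3$ to $0$.

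**Persistence.** For $k\le B\le n$, define

$$\rho^*(n,k,B)=\inf_H\ \max_{|S|\le B}\ \min_\Lambda\ \frac{I_\Lambda(S)}{\tau_\Lambda},$$

where $H$ ranges over weighted graphs on $n$ nodes. Define $\rho^{\rm lot}$ in the same way for the expected influence of a distribution over sets of at most $B$ seeds.

A guarantee for $H$ can be applied to each group separately, because outside seeds and edges only help. Conversely, take $g$ disjoint copies of $H$ as the groups. Any set of $gB$ seeds then places at most $B$ in one of them.

**Reversals.** A seed set has $r$ reversals if there are lifts $\Lambda_0<\dots<\Lambda_r$ along which it is alternately fair and unfair. Let $A(n,m,k)$ be the maximum number of reversals of a set of at most $K$ seeds in a balanced network with at most $m$ edges. Lemma 3 of Wang et al. would imply $A\le1$.

### 4.2 Persistent Seeding Algorithm

The algorithm scans the lifts upward and adds a node whenever its relative gain is large. The least lift in line 4 exists by continuity.

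---

**Algorithm 1:** Persistent Seeding

1. **Input** Weighted graph $H$ on $n$ nodes, number of seeds $B$.
2. **Initialize** $\gamma\leftarrow n^{1/(B+1)}-1$, $S_0\leftarrow\emptyset$, $\Lambda_0\leftarrow0$.
3. **for** $j=1,\dots,B$ **do**
4. &emsp;Find the least $\Lambda_j\ge\Lambda_{j-1}$ at which some $v$ satisfies $I_{\Lambda_j}(S_{j-1}\cup\{v\})\ge(1+\gamma)\max\{1,I_{\Lambda_j}(S_{j-1})\}$.
5. &emsp;If there is none, leave the loop. Otherwise set $S_j\leftarrow S_{j-1}\cup\{v\}$.
6. **Output** the last set constructed, padded to $B$ nodes.

---

## 5 Theoretical Analysis

### 5.1 Persistence Analysis

**Lemma 1.** *If $k\le B\le n$, the output $S$ of Algorithm 1 satisfies $I_\Lambda(S)\ge\tau_\Lambda/(1+k\gamma)$ at every lift.*

*Proof.* Fix $\Lambda$, and let $j$ be the largest constructed index with $\Lambda_j\le\Lambda$.

**P1 – All seeds have been added.** If $j=B$, monotonicity of influence gives $I_\Lambda(S)\ge(1+\gamma)^B=n/(1+\gamma)\ge\tau_\Lambda/(1+\gamma)$.

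**P2 – No node passes the test.** If $j<B$, no node passes the test for $S_j$ at $\Lambda$. For $j\ge1$, submodularity gives $\tau_\Lambda\le(1+k\gamma)I_\Lambda(S_j)$. For $j=0$, it gives $\tau_\Lambda\le k(1+\gamma)$, while $I_\Lambda(S)\ge B\ge k$. $\square$

No choice of seeds improves substantially on this guarantee.

**Theorem 1 (Persistent fairness).** *There is an absolute constant $C$ such that, for $n\ge3$ and $1\le k\le B\le n$,*

$$\rho^*(n,k,B)=\frac1{1+k(\nu^{1/(B+1)}-1)}\quad\text{for some}\quad\frac{n}{(B\ln n)^C}\le\nu\le n.$$

*The same bounds hold when $H$ is restricted to equal weights.*

The proof is in Appendix A.2. The formula has the following consequences as $n\to\infty$.

- If $B=k$ is fixed, then $\rho^*=n^{-1/(k+1)+o(1)}$.
- If $B=k=n^{o(1)}$ and $k/\ln n\to\infty$, then $\rho^*=(1+o(1))/\ln n$.
- If $k=n^{o(1)}$ and $\rho\in(0,1)$ is fixed, the least $B$ with $\rho^*\ge\rho$ is $(1+o(1))\ln n/\ln(1+\frac{1-\rho}{\rho k})$.
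- Exact fairness at every lift can require $n^{\Omega(1)}$ seeds, even for $k=1$.

**Theorem 2 (Lotteries).** *Fix $x>0$. If $n\to\infty$, $k=n^{o(1)}$, and $B=\lfloor xk\ln n\rfloor$, then*

$$\rho^{\rm lot}(n,k,B)\to x(1-e^{-1/x}).$$

The proof is in Appendix A.3. Randomization therefore does not remove the logarithmic overhead. As the target fraction approaches one, it saves a factor of two in seeds.

### 5.2 Reversal Analysis

Both reversal constructions implement the same quadratic cost. Fix $1\le k<N$ and real numbers $0<w_1<\dots<w_N$, $w_0\ge y$, and $\delta>0$. Write $w(R)=\sum_{v\in R}w_v$ and $S^\circ=\{0,\dots,k-1\}$. For a $k$-subset $R$ of $\{0,\dots,N\}$, define

$$\Gamma(R)=(w(R)-y)^2-\mathbf 1[0\in R]\big((w(S^\circ)-y)^2-\delta^2\big).$$

**Lemma 2.** *We have $\Gamma(S^\circ)=\delta^2$. Every other $R$ containing $0$ satisfies $\Gamma(R)\ge\delta^2+(w(R)-w(S^\circ))^2>\delta^2$. Moreover,*

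$$\Gamma(R)=y^2+2\sum_{\{u,v\}\subseteq R}w_uw_v+\sum_{v\in R}P_v,\tag{1}$$

*where the first sum is over pairs of distinct elements and*

$$P_v=w_v^2-2yw_v-\mathbf 1[v=0]\big((w(S^\circ)-y)^2-\delta^2\big).$$

*Proof.* If $0\in R\ne S^\circ$, then $w(R)>w(S^\circ)\ge y$, which gives the inequality. The other claims follow by expanding the square. $\square$

Thus $S^\circ$ is the unique minimizer when $y$ is farther than $\delta$ from every $k$-subset sum of $w_1,\dots,w_N$. It is beaten when $y$ is closer than $\delta$ to one of them. The next lemma realizes this behavior with $y$ an arbitrary polynomial in the lift. Its proof is in Appendix A.4.

**Lemma 3.** *Let $b\ge2$, $1\le k<N$, $M=\binom Nk$, $Y=2kM+1$, and $\lambda=1/(120b)$. There is a set $\mathcal X\subseteq\{1,\dots,Y-1\}$ with $|\mathcal X|\ge M/2$ and the following property. For every polynomial $y:[0,\lambda]\to[0,Y]$ of degree less than $b^2/2$, there is a weighted graph with $N+12b+16$ nodes and at most $9N+12b^2+11$ edges in which, for all $\Lambda\in[0,\lambda]$:*

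1. *$S^\circ$ is the unique optimal seed set if $\operatorname{dist}(y(\Lambda),\mathcal X)\ge3/8$;*
2. *$S^\circ$ is not optimal if $\operatorname{dist}(y(\Lambda),\mathcal X)\le1/8$;*
3. *every failure probability is zero or lies in $[\lambda/2,3\lambda]$.*

**Theorem 3 (Number of reversals).** *There is an absolute constant $c>0$ such that, for $n\ge200$, $1\le k\le n/2$, and $10n\le m\le n^2$,*

$$c\min\Big\{m,\frac{n^2}{k^2}\Big\}\binom nk\le A(n,m,k)\le2(m+2)\binom nk.$$

The proof is in Appendix A.5. For fixed $k$, the answer is $\Theta(mn^k)$, so one seed per group already allows $\Theta(n^3)$ reversals. For $k=\lfloor n/2\rfloor$, linearly many edges allow $\Omega(2^n/\sqrt n)$ reversals.

**Theorem 4 (Equal weights).** *For every sufficiently large $n$, there is a balanced bipartite network with equal weights and quota $k=O(\sqrt n)$ in which some set of $2k$ seeds has $2^{\Omega(\sqrt n)}$ reversals.*

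The proof is in Appendix A.6. When there are this many reversals, most violations must be small. Indeed, passing from a fair lift to a violation of size $\varepsilon$ raises the group's entitlement by at least $\varepsilon$, which can happen at most $n/\varepsilon$ times. Theorems 3 and 4 therefore concern the exact constraint, whereas Theorems 1 and 2 concern large violations.

### 5.3 Fair Regret Analysis

In each of $T$ rounds, a learner chooses at most $K$ seeds. Its regret is the expected total shortfall from the largest diversity reward.

**Theorem 5 (One unknown parameter).** *There is an absolute constant $c>0$ such that, for $n\ge200$ and $1\le k\le n/2$, some balanced network with at most $10n$ edges has the following property. Draw $\Lambda$ uniformly from $[0,1/240]$. Suppose the learner knows everything except $\Lambda$ and observes the state of every edge after each round. Then, for every learner and every $T$, the expected regret is at least*

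$$c\min\Big\{T,\ \binom nk\sqrt{T/n}\Big\}.$$

The proof is in Appendix A.7. The network does not depend on $T$.

## 6 Conclusion and Future Work

Diversity fairness does not survive a uniform increase in activation probabilities. For quotas $k=n^{o(1)}$, preserving a constant fraction of the entitlement costs a logarithmic factor in seeds, and Algorithm 1 attains the best deterministic leading constant. The exact constraint can reverse almost as often as counting polynomial roots permits. It remains open to close the factor $k^2$ in Theorem 3, to decide whether equal weights allow $2^{\Omega(n)}$ reversals, and to find the corresponding bounds for undirected networks.

## A Appendix

### A.1 Preliminary

Let $a=(\sqrt5-1)/2$. The *reliability* of a two-terminal graph is the probability that a live path joins its source to its sink. We recall the amplifier of Moore & Shannon (1956), in the form used by Valiant (1984).

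**Lemma 4.** *For $0<\xi\le1/4$, there is an acyclic two-terminal graph with $\xi^{-O(1)}$ edges such that, when each edge is live with probability $z$, its reliability is at most $\xi$ for $z\le a-\xi$ and at least $1-\xi$ for $z\ge a+\xi$.*

*Proof.* Starting from one edge, repeatedly replace every edge by two parallel two-edge paths. After $r$ steps there are $4^r$ edges, and the reliability is the $r$th iterate of $f(z)=2z^2-z^4$. Since

$$f(z)-z=z(1-z)(z-a)(z+1/a),$$

each step multiplies $z-a$ by at least $1.1$ while $z\in[0.1,0.9]$. Outside this interval, each step at least halves the distance to the nearer of $0$ and $1$. Hence $r=O(\log(1/\xi))$ suffices. $\square$

### A.2 Persistent Fairness

We prove Theorem 1. Lemma 1 gives $\nu\le n$. A directed cycle at $p=1$ gives $\rho^*\le1$, and hence $\nu\ge1$. We construct an equal-weight graph to obtain the remaining bound.

**P1 – Switches.** Put

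$$\eta=1/B,\qquad L_0=\lceil3B\ln n\rceil,\qquad \xi=1/(20BL_0).$$

For $1\le j\le L_0$, a *$j$-switch* is the graph of Lemma 4 with every edge replaced by a path of $j$ edges. All switches have at most $Q=(B\ln n)^{O(1)}$ nodes.

Let $p_j=a^{1/(j+1/2)}>1/2$. Since $|a^{1\pm t}-a|\ge0.18t$ for $0\le t\le1$,

$$p_j^{\,j}=a^{1-1/(2j+1)}\ge a+\xi,\qquad p_j^{\,j+1}=a^{1+1/(2j+1)}\le a-\xi.$$

At probability $p_j$, a $j$-switch therefore has reliability at least $1-\xi$. Every switch of larger index has reliability at most $\xi$.

**P2 – Partitions.** Put

$$d=4QB^2,\quad \kappa=1+d+2QL_0,\quad u_1=3B^2k^3L_0,\quad u_{j+1}=\lfloor(1+\eta)u_j\rfloor.$$

We have $\kappa u_1=(B\ln n)^{O(1)}$. If $\kappa u_1>n$, the claim follows from $\nu\ge1$. Otherwise let $L$ be the largest index with $\kappa u_L\le n$. Then $u_L\ge n/(2\kappa)$. Also $L\le L_0$, because $u_{j+1}\ge(1+\eta/2)u_j$.

Take nested sets of *ground nodes* $U_1\subset\dots\subset U_L$ with $|U_j|=u_j$. Partition each $U_j$ into $k$ *parts of stage $j$*. We require that every such part $P$ and every union $W$ of parts from earlier stages satisfy

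$$|P\setminus W|\le\frac{(1+\eta)u_j-|W|}{k}.\tag{2}$$

To see that this is possible, assign nodes to parts uniformly and independently at every stage. Given the earlier stages, $|P\setminus W|$ is binomial with mean $(u_j-|W|)/k$. By Hoeffding's inequality, (2) fails with probability at most $\exp(-2\eta^2u_j/k^2)\le e^{-6kL_0}$. There are at most $kL_02^{kL_0}$ choices of $(P,W)$, so a union bound suffices.

**P3 – The graph.** Let each ground node point to $d$ leaves of its own. For each nonempty part $P$ of stage $j$, build a binary out-tree with leaf set $P$ and new internal vertices, including a new root. It can be chosen with at most $2|P|$ edges and depth at most $\log_2n+2\le2L_0$.

Replace each tree edge by a $j$-switch. The nodes of the resulting structure outside $P$ are *private* to $P$, and there are at most $2Q|P|$ of them. The graph has at most $\kappa u_L$ nodes. Add isolated nodes to reach $n$.

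**P4 – Influence at $p_j$.** A ground node has influence $h=1+p_jd\ge2QB^2$. Seeding the roots of stage $j$ reaches each node of $U_j$ with probability at least $1-2L_0\xi\ge1/(1+\eta)$. Thus

$$\tau_{p_j}\ge hu_j/(1+\eta).$$

Now fix any $S$ with $|S|\le B$. Call a part *chosen* if one of its private nodes is in $S$. Let $s_j$ be the number of chosen parts of stage $j$, so that $\sum_js_j\le B$. Let $F_j$ be the size of the union of the chosen parts of stages at most $j$, and put $Z_j=F_j+3B$.

Each of these parts has size at most $F_j$. The seeds private to them therefore have total influence at most $hF_j+2QBF_j\le(1+\eta)hF_j$.

Every other seed has influence at most $3h$. This is clear for ground nodes, their leaves, and isolated nodes. In a tree of stage greater than $j$, a tree vertex reaches at most $\sum_{i\ge0}(2\xi)^i\le2$ tree vertices in expectation. Each of them accounts for at most $\max\{2Q,h\}=h$ active nodes in expectation. A seed inside a switch reaches at most $Q\le h$ nodes in addition to those reached from the sink of that switch.

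By subadditivity,

$$\frac{I_{p_j}(S)}{\tau_{p_j}}\le(1+\eta)^2\,\frac{Z_j}{u_j}.\tag{3}$$

**P5 – Growth per seed.** Suppose $S$ achieves ratio at least $\rho\in(0,1]$ at every lift, and put $\gamma=(1/\rho-1)/k$. By (3), $u_j\le(1+\eta)^2Z_j/\rho$ for all $j\le L$. For $j\ge2$, inequality (2) and $3B\le\eta u_j$ give

$$Z_j-Z_{j-1}\le s_j\frac{(1+2\eta)u_j-Z_{j-1}}k\le s_j\gamma'Z_{j-1},\qquad\gamma'=\frac{(1+\eta)^5/\rho-1}{k}.$$

Hence $Z_j\le(1+\gamma')^{s_j}Z_{j-1}$. We also have $1+\gamma'\le(1+\eta)^5(1+\gamma)$ and $Z_1\le2u_1$, so $Z_L\le2e^5u_1(1+\gamma)^B$. Since $1/\rho\le k(1+\gamma)$,

$$\frac n{2\kappa}\le u_L\le\frac{4Z_L}\rho\le8e^5ku_1(1+\gamma)^{B+1}.$$

Taking $\rho=\rho^*$ gives $\nu=(1+\gamma)^{B+1}\ge n/(B\ln n)^C$. $\square$

### A.3 Lotteries

We prove Theorem 2.

**P1 – The guarantee.** Let $J=\lfloor B/k\rfloor$ and $r=n^{1/J}$, and draw $U$ uniformly from $[0,1)$. For $i=0,\dots,J-1$, include an optimal $k$-set at the first lift where the entitlement reaches $r^{i+U}$, if there is such a lift. If nothing is included, seed any node.

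Fix $\Lambda$. The largest number of the form $r^{i+U}$, $i\in\mathbb Z$, not exceeding $\tau_\Lambda$ is $\tau_\Lambda r^{-U'}$, where $U'$ is uniform on $[0,1)$. Almost surely its index is less than $J$. The selected set has at least this much influence, by monotonicity if $i\ge0$ and because it is nonempty if $i<0$. The expected ratio is thus at least $(1-1/r)/\ln r$, which tends to $x(1-e^{-1/x})$.

**P2 – The matching bound.** Use the graph of Appendix A.2. Now $\eta\to0$, and $u_{j+1}/u_j=e^{\eta(1+o(1))}$ uniformly in $j$. Since $u_L/u_1=n^{1-o(1)}$, we get $\eta L=(1+o(1))\ln n$.

Let $\ell=\lceil1/(x\eta)\rceil=o(L)$. For $\ell<t\le L$, apply (2) with $W=U_{t-\ell}$ to obtain

$$F_t\le u_{t-\ell}+\frac1k\sum_{i=0}^{\ell-1}s_{t-i}\big((1+\eta)u_{t-i}-u_{t-\ell}\big).$$

Uniformly for $i\le\ell$, we have $u_{t-i}/u_t=e^{-\eta i}+o(1)$. Divide by $u_t$ and average over $t$. Since $\sum_js_j\le B$ and $B/(k(L-\ell))=(x+o(1))\eta$, the average of $F_t/u_t$ is at most

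$$e^{-1/x}+x\int_0^{1/x}(e^{-z}-e^{-1/x})\,dz+o(1)=x(1-e^{-1/x})+o(1).$$

By (3) and $3B/u_t\le\eta$, the average of $I_{p_t}(S)/\tau_{p_t}$ obeys the same bound, uniformly in $S$. Taking expectations, every lottery has at most this ratio at some $p_t$. $\square$

### A.4 Realizing the Quadratic Cost

We prove Lemma 3.

**P1 – Subset sums.** Choose distinct $w_1,\dots,w_N$ uniformly from $\{1,\dots,2M\}$, noting that $M\ge N$. Given two different $k$-sets, condition on all values except one in their symmetric difference. Their sums then agree with probability at most $1/M$. Some choice therefore has at most $M/2$ colliding pairs, and hence at least $M/2$ distinct sums.

Let $\mathcal X$ be this set of sums, and relabel the $w_v$ in increasing order. Put $w_0=Y$ and $\delta=1/4$. In (1), write $P_v=\sum_{r=0}^2a_{vr}y^r$ with constant coefficients $a_{vr}$.

**P2 – A gadget with adjustable influence.** Take a root, two layers of $b$ nodes, and a sink. The root points to the first layer, and the second layer points to the sink, all with weight one. Node $i$ of the first layer points to node $j$ of the second with initial failure probability $q_{ij}$. The influence of the root is

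$$\Psi_q(\Lambda)=2b+2-\sum_j\prod_i(q_{ij}-\Lambda)-\prod_{i,j}(q_{ij}-\Lambda).$$

The coefficient of $\Lambda^{b^2}$ does not depend on $q$. For $1\le r\le b^2$, the coefficient of $\Lambda^{b^2-r}$ is, up to sign, the $r$th elementary symmetric polynomial in $q$ plus terms of lower degree. The top-degree part of the Jacobian determinant of these $b^2$ coefficients is therefore a Vandermonde determinant, up to sign.

Consequently the Jacobian is nonsingular at some $q^0\in(2\lambda,3\lambda)^{b^2}$. Put $\Psi=\Psi_{q^0}$. By the inverse function theorem, for every polynomial $P$ of degree less than $b^2$ and all sufficiently small $\theta$, some $q\in(2\lambda,3\lambda)^{b^2}$ gives $\Psi_q=\Psi+\theta P$.

**P3 – The graph.** Put $\phi=2\lambda-\Lambda$, and let $\theta>0$ be small. The *sources* $0,\dots,N$ have no incoming edges. Add the following nodes.

- A hub receives an edge of weight one from every source.
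- Each of two targets $t_\pm$ receives an edge from the hub with failure probability $\phi$. It also receives an edge from every source $v$ with failure probability $\phi\pm\theta^2w_v$.
- For each $r\in\{0,1,2\}$ and each sign, a gadget has root influence $\Psi\pm\theta y^r/2$. Its root receives an edge from every source $v$ with failure probability $\phi\pm\theta^3a_{vr}$.

Each nonzero failure probability is a constant minus $\Lambda$, as lifting requires. The node and edge counts are as stated, and property 3 holds for small $\theta$.

**P4 – Optimal sets.** If a source is seeded, every non-source node has a path from it with at most two edges of weight below one. The expected number of inactive non-source nodes is then at most $6\lambda(12b+15)<1$. Hence any $k$ sources beat every seed set with fewer than $k$ sources.

For a set $R$ of $k$ sources,

$$I_\Lambda(R)=k+1+\sum_\pm\Big(1-\phi\prod_{v\in R}(\phi\pm\theta^2w_v)\Big)+\sum_{r,\pm}\Big(\Psi\pm\frac{\theta y^r}2\Big)\Big(1-\prod_{v\in R}(\phi\pm\theta^3a_{vr})\Big).$$

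Terms with an odd number of factors $\pm$ cancel. Expanding and using (1), we obtain

$$I_\Lambda(R)=c_\theta(\Lambda)-\theta^4\phi^{k-1}\Gamma(R)+O(\theta^6).$$

Here $c_\theta$ does not depend on $R$, and the error is uniform in $R$ and $\Lambda\in[0,\lambda]$ as $\theta\to0$.

By Lemma 2, $\Gamma(S^\circ)=4/64$, and every other set containing $0$ costs more than $1$. Under the hypothesis of property 1, every set omitting $0$ costs at least $9/64$. Under that of property 2, some such set costs at most $1/64$. Since $\phi\ge\lambda$, both properties hold for sufficiently small $\theta$. $\square$

### A.5 Number of Reversals

We prove Theorem 3.

**P1 – Upper bound.** Fix $S$. For each group $C_i$ and each $k$-set $R\subseteq C_i$, consider the influence of $S$ on $C_i$ minus the influence of $R$ in $G[C_i]$. This is a polynomial in $\Lambda$ of degree at most $m$.

Between two maximal intervals on which it is negative, it has at least two roots counted with multiplicity. It is therefore negative on at most $m/2+1$ intervals. The unfair lifts form a union of at most $(m+2)\binom nk$ intervals, each contributing at most two reversals.

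**P2 – Lower bound.** Put

$$b=\max\Big\{2,\Big\lfloor\tfrac1{100}\min\{\sqrt m,n/k\}\Big\rfloor\Big\},\qquad r=12b+16,\qquad N=n-r.$$

Then $r\le\max\{40,n/(5k)\}\le n/5$, so $N>k$. The graph of Lemma 3 has $n$ nodes and at most $9n+12b^2\le m$ edges. Moreover,

$$M=\binom{n-r}k\ge\Big(1-\frac{2r}n\Big)^k\binom nk\ge e^{-80}\binom nk.\tag{4}$$

Let $D=\lfloor(b^2-1)/2\rfloor\ge b^2/4$. Take $y$ to be the Chebyshev polynomial of degree $D$, rescaled so that it traverses $[0,Y]$ exactly $D$ times on $[0,\lambda]$.

On each traversal, $S^\circ$ is not optimal when $y\in\mathcal X$. It is optimal when $y$ is $0$, $Y$, or a half-integer. This gives $2D|\mathcal X|\ge b^2M/4$ reversals in the balanced network of Section 4.1. Since $b\ge\min\{\sqrt m,n/k\}/200$, the claim follows. $\square$

### A.6 Equal Weights

We prove Theorem 4. Let $N$ be large, $\ell=\lfloor N/2\rfloor$, and $q=1-p$. Use the cost of Lemma 2 on $\ell$-sets, with

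$$w_0=1,\qquad w_v=q^{3N-v}\ \ (1\le v\le N),\qquad y=2q-1,\qquad\delta=q^{3N+2}.$$

**P1 – Reversals of the cost.** Put $q=(1+\varepsilon z)/2$, where $\varepsilon=8^{-N}$ and $0\le z\le2^{N+1}$. Uniformly in $z$ and $R\subseteq\{1,\dots,N\}$,

$$y/\varepsilon=z,\qquad\delta/\varepsilon=\tfrac14+o(1),\qquad w(R)/\varepsilon=\sum_{v\in R}2^v+O(N2^{-N}).$$

Thus $S^\circ$ is not a minimizer at any of the $\binom N\ell$ distinct even integers $z=\sum_{v\in R}2^v$ with $|R|=\ell$. It is the unique minimizer at every odd $z$. It remains to realize this cost exactly.

**P2 – The graph.** Take free sources $0,\dots,N$ and a set $Z$ of $8N$ further sources. Each node of $Z$ points to one leaf of its own. All remaining nodes are *targets*, which receive edges only from sources.

Suppose the seeds are $Z\cup R$, where $R$ consists of $\ell$ free sources, and write $x_v=\mathbf 1[v\in R]$. For $N\le j\le8N$, we can create these targets:

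| In-neighbors | Probability of remaining inactive |
|---|---|
| $v$, and $j$ nodes of $Z$ | $q^j-pq^jx_v$ |
| All free sources except $v$, and $j-\ell+1$ nodes of $Z$ | $q^{j+1}+pq^jx_v$ |
| $u$, $v$, and $j$ nodes of $Z$ | $q^j-pq^j(x_u+x_v)+p^2q^jx_ux_v$ |

Up to terms independent of $R$, one target thus contributes $\pm pq^jx_v$ to the expected number of inactive nodes. Three targets together contribute $p^2q^jx_ux_v$.

By (1) and $p^2=p-pq$, the expression $p^2q^N(\Gamma(R)-y^2)$ is a sum of $O(N^2)$ such terms, all with $N\le j\le7N+5\le8N$. Adding the corresponding targets gives

$$I_p(Z\cup R)=c(p)-p^2q^N\Gamma(R),$$

where $c(p)$ does not depend on $R$. Choose $N=\Theta(\sqrt n)$ so that the graph has at most $n$ nodes. Pad it with targets whose in-neighbors are the nodes of $Z$, and set $k=8N+\ell$.

**P3 – No other seed set is optimal.** Let $t=O(N^2)$ be the number of targets. Each has at least $N/2$ in-neighbors in $Z$. Throughout the range in P1, we therefore have $I_p(Z\cup R)\ge k+8Np+t-o(1)$.

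For any seed set, the expected number of active non-targets equals the number of seeded non-targets plus $p$ times the number of seeded nodes of $Z$ whose leaf is unseeded. For a set of at most $k$ seeds not of the form $Z\cup R$, this is at most $k+8Np-p$. Since $p=1/2-o(1)$, such a set is not optimal.

The optimal sets are thus exactly the sets $Z\cup R$ with $R$ minimizing $\Gamma$. By P1 and Section 4.1, the set $Z\cup S^\circ$ yields at least $2\binom N\ell=2^{\Omega(\sqrt n)}$ reversals. $\square$

### A.7 Regret with One Unknown Parameter

We prove Theorem 5. Apply Lemma 3 with $b=2$, $N=n-40$, $\lambda=1/240$, and $y(\Lambda)=Y\Lambda/\lambda$, and form the balanced network. It has at most $10n$ edges, and (4) holds. A fair set exists at every lift and earns at least $2k$. Put

$$h=\min\Big\{\frac\lambda{12kM},\ \sqrt{\frac\lambda{80nT}}\Big\}.$$

**P1 – Incompatible nearby lifts.** The set $S^\circ$ is uniquely optimal at $\Lambda=0$. Since influences are polynomials, it ties with another set at only finitely many lifts, which we discard. Let $\mathcal D\subseteq[0,\lambda-h]$ consist of the lifts $\Lambda$ for which $S^\circ$ is optimal at exactly one of $\Lambda$ and $\Lambda+h$. No set of at most $K$ seeds is fair at both lifts of such a pair.

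For $x\in\mathcal X$, consider the intervals

$$y^{-1}[x-\tfrac18,x+\tfrac18]\quad\text{and}\quad y^{-1}[x+\tfrac38,x+\tfrac58].$$

The set $S^\circ$ is optimal throughout the second and nowhere on the first. Both have length $\lambda/(4Y)\ge h$, so every residue class modulo $h$ meets both. Almost every residue class therefore has a point of $\mathcal D$ in their convex hull. These hulls are disjoint for different $x$, so $\mathcal D$ has measure at least $hM/2$.

**P2 – Indistinguishability.** Use property 3 of Lemma 3 and the Bernoulli bound $\mathrm{kl}(q,q')\le(q-q')^2/(q'(1-q'))$. The divergence between all observations at $\Lambda$ and at $\Lambda+h$ is at most $10nT\cdot4h^2/\lambda\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

For $\Lambda\in\mathcal D$, the probabilities of an unfair choice at the two lifts thus sum to at least $1/2$ in each round. Writing $\mathrm{Reg}(\Lambda)$ for the regret at lift $\Lambda$, we get $\mathrm{Reg}(\Lambda)+\mathrm{Reg}(\Lambda+h)\ge kT$. Integrating over $\mathcal D$ gives

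$$\frac1\lambda\int_0^\lambda\mathrm{Reg}(\Lambda)\,d\Lambda\ge\frac{kThM}{4\lambda}=\min\Big\{\frac T{48},\ kM\sqrt{\frac{T}{1280\lambda n}}\Big\}.$$

The theorem follows from (4). $\square$
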